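\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[nocompress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Score}{\operatorname{Score}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{\bf Belief Propagation Is Optimal among Few-Pass Graph Encoder Methods on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The one-hot graph encoder embedding is often iterated: the labels are updated from the embedding, and the graph is embedded again. We determine what any such scheme can achieve on stochastic block models, degree-corrected block models, and random dot product graphs with $n$ vertices and bounded expected degree. Allow $T$ passes with $K$ labels each, chosen by arbitrary global computation. If $(CK)^{2T}\log n=o(n)$, where $C$ depends on the model, the accuracy is asymptotically at most that of $T$ rounds of belief propagation. This accuracy is attained when $KT\to\infty$, and for one pass it is attained by the original embedding with one extra column. The range is sharp up to the constant and the logarithm. For every $\epsilon>0$ there is a block model, with a positive fraction of known labels, whose optimal accuracy is asymptotically at most $\epsilon$ in this range and at least $1-\epsilon$ once $(K/C)^{2T}\ge n$.
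\end{abstract}}
\maketitle

\section{Introduction}

\IEEEPARstart{V}{ertex} classification starts from an $n\times n$ adjacency matrix $\mathbf{A}$ and a partly observed label vector, and asks for the missing labels. The one-hot graph encoder embedding (GEE) of Shen, Wang, and Priebe \cite{gee} describes each vertex by its numbers of neighbors in the given classes, and takes one pass over the edges. Because a pass is cheap, it is natural to repeat it. The unsupervised algorithm of \cite{gee} alternates GEE with k-means, and later versions use ensembles \cite{ensemble} and self-training \cite{refined}. We ask how far any rule for updating the labels can improve the result.

For sparse graphs, belief propagation is optimal among local algorithms, whose decision at a vertex depends on a neighborhood of fixed radius \cite{kms,mx,bfj}. An impossibility result is also known for local streaming algorithms that share a few summary statistics \cite{streambp}. Iterated GEE is not local, since k-means or a trained classifier makes every new label depend on the whole embedding. For dense random matrices, message passing is optimal among first-order methods \cite{cmw,mw}, and there are lower bounds against arbitrary adaptive matrix-vector products with Gaussian matrices \cite{ser}. Those arguments do not apply to exact neighbor counts in a sparse graph. Recent work on block models treats counts into fixed groups \cite{ard} and noisy neighborhood queries \cite{query}. We know of no earlier result that identifies the optimal accuracy of adaptive matrix-vector products on a sparse graph.

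In this paper we derive locality instead of assuming it. As long as $K^{T}$ is somewhat below $\sqrt n$, no procedure that makes $T$ passes with $K$ labels beats the best classifier that sees $T$ steps around each vertex. Somewhat above $\sqrt n$, the passes reveal almost every edge, and the accuracy can jump from nearly zero to nearly one. The results hold for the bounded-degree versions of all three random graph models in \cite{gee}, and the jump is exhibited in a block model. We give consequences for vertex classification and vertex clustering. The Appendix contains the proofs.

\section{Method}

\subsection*{Adaptive Encoder Procedure}

Vertex $i$ has a class $Y_i\in\{1,\ldots,q\}$ and an observed label $S_i$, equal to $Y_i$ if the class is known and to $0$ otherwise. For any vector $\mathbf{L}\in\{1,\ldots,K\}^n$, let $\mathbf{W}$ be its one-hot matrix with each nonzero column scaled to sum to one. A \emph{pass} returns $\operatorname{GEE}(\mathbf{A},\mathbf{L})=\mathbf{A}\mathbf{W}$. Equivalently, it reports how many neighbors of each vertex carry each label. The number $K$ need not equal $q$, and leaving some vertices unlabeled is simulated by one more label.

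Algorithm~\ref{alg} describes the procedures that we study. The maps $\Psi_t$ are arbitrary. They may be randomized, may know the model, and may use unlimited time and memory. The procedure also receives a \emph{hint} of $b$ bits, which may be any function of the graph, the true classes, and the latent variables.

\begin{algorithm}
\caption{Adaptive Encoder Procedure}
\label{alg}
\begin{algorithmic}
\Require Observed labels $\mathbf{S}$, a hint, and integers $K,T$.
\Ensure Estimated classes $\hat{\mathbf{Y}}\in\{1,\ldots,q\}^n$.
\For{$t=1,\ldots,T$}
\State $\mathbf{L}^{t}=\Psi_t(\mathbf{S},\text{hint},\mathbf{Z}^{1},\ldots,\mathbf{Z}^{t-1})\in\{1,\ldots,K\}^n$;
\State $\mathbf{Z}^{t}=\operatorname{GEE}(\mathbf{A},\mathbf{L}^{t})$;
\EndFor
\State $\hat{\mathbf{Y}}=\Psi_{T+1}(\mathbf{S},\text{hint},\mathbf{Z}^{1},\ldots,\mathbf{Z}^{T})$;
\end{algorithmic}
\end{algorithm}

For a fixed function $\phi$ with values in $[0,1]$, define
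\begin{align*}
\Score=\frac1n\sum_{i=1}^n\phi(\hat Y_i,Y_i).
\end{align*}
Accuracy is the case $\phi(y,y')=I(y=y')$. Let $\Opt_n(K,T)$ be the largest expected score of a procedure without a hint.

\subsection*{Scope}

Algorithm~\ref{alg} includes GEE with k-means, restarts, and self-training. It also includes any graph neural network with $T$ aggregation layers whose vertex states take at most $K$ values. Arbitrary global operations on the states are allowed between layers, and weights trained on the same graph can be supplied as the hint. The only restriction is that, apart from the hint, the graph is accessed through passes. Our bounds therefore concern the number of passes and not the running time.

\section{Theorems}

Throughout, the model is fixed while $n$ grows, and $K\ge2$, $T\ge1$, and $b\ge0$ may depend on $n$.

\subsection*{Sparse Random Graph Models}

Each vertex has a mark $X_i\stackrel{i.i.d.}{\sim}F$, which records its class, its latent variables, and its observed label. Each class label is known with probability $\delta\in[0,1]$, independently of the classes, the latent variables, and the graph. Given the marks, the graph is simple and undirected, with independent entries
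\begin{align*}
\mathbf{A}(i,j)\sim\operatorname{Bernoulli}(\kappa(X_i,X_j)/n),\qquad i<j,
\end{align*}
for $n\ge\max(2,\sup\kappa)$. The three models of \cite{gee} correspond to the following kernels.
\begin{itemize}
\item Stochastic block model (SBM): $\kappa=\mathbf{B}(Y_i,Y_j)$, for a symmetric nonnegative matrix $\mathbf{B}$.
\item Degree-corrected SBM (DC-SBM): $\kappa=\theta_i\theta_j\mathbf{B}(Y_i,Y_j)$, with $\theta_i\in(0,M]$.
\item Random dot product graph (RDPG): $\kappa=c\,\xi_i^{\top}\xi_j$, with $\xi_i\in[0,1]^p$ and $c>0$.
\end{itemize}
We use only that each kernel has the form
\begin{align}
\label{kernel}
\kappa(x,x')=\sum_{\ell\in\{\pm1,\ldots,\pm R\}}f_\ell(x)f_{-\ell}(x')
\end{align}
with bounded $f_\ell\ge0$. For RDPG, take $f_{\pm\ell}=\sqrt{c/2}\,\xi[\ell]$. For DC-SBM, let $\ell>0$ index the ordered pairs $(k,l)$ of classes, and take $f_\ell=\theta I(Y=k)\mathbf{B}(k,l)/2$ and $f_{-\ell}=\theta I(Y=l)$. SBM is the case $\theta=1$. The limiting expected degree of a vertex with mark $x$ is $d(x)=E\kappa(x,X)$.

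\subsection*{Belief Propagation Score}

Consider the random tree whose root has a mark drawn from $F$, and in which the children of a vertex with mark $x$ form a Poisson process with intensity $\kappa(x,x')F(dx')$. This is the local limit of the graph \cite{bjr}. Let $\mathcal{O}_T$ be this tree up to depth $T$, showing only the observed labels, and put
\begin{align*}
\alpha_T=E\max_y E\big(\phi(y,Y_{\mathrm{root}})\mid\mathcal{O}_T\big).
\end{align*}
The posterior in this formula is what $T$ rounds of belief propagation compute. The sequence $\alpha_T$ increases to a limit $\alpha_\infty$.

\subsection*{Optimality}

\begin{theorem}
\label{main}
Under any model of the form \eqref{kernel}, there is a constant $C$, depending only on the model, such that every procedure with $T$ passes, $K$ labels, and a $b$-bit hint satisfies
\begin{align*}
E(\Score-\alpha_T)_+\le\left(\frac{C^{T}(K^{2T}\log n+b)}{n}\right)^{1/4}.
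\end{align*}
\end{theorem}

Since the bound is on the positive part, it also excludes a procedure that beats belief propagation by a fixed margin with probability bounded away from zero.

\begin{theorem}
\label{attain}
Under any model of the form \eqref{kernel}, if $KT\to\infty$ then $\Opt_n(K,T)\ge\alpha_T-o(1)$. If also $(CK)^{2T}\log n=o(n)$, with $C$ as in Theorem~\ref{main}, then
\begin{align*}
\Opt_n(K,T)=\alpha_T+o(1).
\end{align*}
\end{theorem}

The idea behind Theorem~\ref{main} is that after $t$ passes each vertex has been given one of $K^t$ label sequences. Once we disclose the numbers of edges between these groups, which takes $O(K^{2t}\log n)$ bits, the posterior nearly factorizes over the vertices. It still nearly factorizes when the neighborhoods of many test vertices are disclosed as well. A test vertex then benefits from pass $t$ only through the counts inside its own neighborhood, and those can be computed from $t-1$ passes and a neighborhood one step larger. Repeating this exchange turns $T$ passes into radius $T$.

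\section{Vertex Classification}

For a single pass, the method of \cite{gee} needs only one more column to be optimal.

\begin{corollary}
\label{onepass}
Under \eqref{kernel}, run GEE once on the observed labels, treating ``unknown'' as one more class. A classifier based on $S_i$, the $i$th row of the embedding, and the label counts has expected score $\alpha_1+o(1)$. No one-pass procedure with $K=o(\sqrt{n/\log n})$ and $b=o(n)$ does asymptotically better. If $d(x)$ is constant, the extra column can be dropped.
\end{corollary}

\section{No Label and Vertex Clustering}

When no label is known, the tree may carry no information about its root. We measure clustering by the adjusted Rand index (ARI), as in \cite{gee}.

\begin{corollary}
\label{nolabel}
Under \eqref{kernel}, suppose that $\delta=0$, that $d(x)$ is constant, and that at least two classes have positive probability. If $C^T(K^{2T}\log n+b)=o(n)$, the ARI of every procedure tends to $0$ in probability.
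\end{corollary}

The unsupervised algorithm of \cite{gee} runs in linear time because its iteration limit is fixed. Under these conditions it fails for every fixed limit as $n$ grows, even when no edge joins two different communities. No replacement for k-means avoids this: with $K$ fixed, order $\log n$ passes are necessary.

\section{Graph Reconstruction}

We now show that the dependence on $K^{2T}/n$ in Theorem~\ref{main} is necessary.

\begin{theorem}
\label{sharp}
(i) For every model of the form \eqref{kernel} and every $\eta>0$ there is $C$ with the following property. If $(K/C)^{2T}\ge n$, then $T$ passes with random labels, chosen in advance, recover the edge set with at most $\eta n$ errors in expectation.

(ii) For every $\epsilon>0$ there are an SBM with $\delta>0$ and a constant $C$ such that the optimal accuracy satisfies
\begin{align*}
\limsup\Opt_n(K,T)&\le\epsilon&&\text{if }(CK)^{2T}\log n=o(n),\\
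\liminf\Opt_n(K,T)&\ge1-\epsilon&&\text{if }(K/C)^{2T}\ge n.
\end{align*}
\end{theorem}

Take the model in (ii) and any target accuracy in $(\epsilon,1-\epsilon)$. If $K\to\infty$ and $K=n^{o(1)}$, the number of passes needed is
\begin{align*}
(1+o(1))\frac{\log n}{2\log K}.
\end{align*}
For fixed $K\ge2$ it is $\Theta(\log n)$, because a pass with $K_0$ labels can be simulated by $K_0$ passes with two labels.

The example lies below the Kesten--Stigum threshold, where exhaustive search can succeed \cite{bmnn,as} and belief propagation is conjectured to be optimal among efficient algorithms \cite{dkmz}. Our successful procedure also uses exhaustive search. Theorem~\ref{main} gives an unconditional form of the conjectured barrier for procedures with few passes.

\section{Conclusion}

On random graphs of bounded expected degree, global computation between encoder passes adds nothing to belief propagation until $K^T$ reaches $\sqrt n$, up to a factor $C^T\sqrt{\log n}$. Beyond that point it can add almost everything. The constants are not optimized, so the bound is not a numerical prediction for graphs of practical size. We have not determined the optimal score when $K$ and $T\ge2$ are both fixed, or the leading constant in $\Theta(\log n)$ when $K$ is fixed.

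\onecolumn
\begin{center}{\large\bf APPENDIX}\end{center}
\section{Proofs}

We use the following conventions.
\begin{itemize}
\item $C$ denotes a constant that depends only on the model and may change from line to line.
\item The procedure is deterministic, since we may condition on its randomness. It is extended arbitrarily to inputs that no graph produces.
\item Put $\mu_\ell=Ef_\ell(X)$ and $\lambda_\ell(x)=f_\ell(x)\mu_{-\ell}$, so that $d(x)=\sum_\ell\lambda_\ell(x)$. We assume that every $\mu_\ell$ is positive, since otherwise the terms $\pm\ell$ in \eqref{kernel} vanish almost surely.
\item Edges carry hidden colors, as in \cite{bkn}. Given the marks $\mathbf{X}$, a pair $\{u,v\}$ is an edge with color $\ell$ at $u$ and color $-\ell$ at $v$ with probability $f_\ell(X_u)f_{-\ell}(X_v)/n$.
\item Put $\Xi=\sum_\ell|n^{-1}\sum_{v=1}^nf_\ell(X_v)-\mu_\ell|$. Then $E(n\Xi^2)\le C$.
\end{itemize}

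Fix a set $U$ of $m\ge2$ vertices, called roots. For $0\le r\le T$, let $I_r$ and $V_r$ be the vertices at distance less than $r$ and at most $r$ from $U$. Let $\Gamma_r=\Gamma_r(U)$ be the set of uncolored edges with an endpoint in $I_r$, viewed as a graph on all $n$ vertices. It determines $I_r$, $V_r$, and $\Gamma_{r'}$ for $r'<r$, and $\Gamma_0$ is empty. Specifying $\Gamma_r$ is the same as specifying which of the pairs touching $I_r$ are edges. So given $(\mathbf{X},\Gamma_r)$, the other pairs keep their original independent laws. Write $g=|V_T|+|\Gamma_T|$.

\subsection{Neighborhoods of the Roots}

\begin{lemma}
\label{local}
We have $Eg^2\le C^Tm^2$. For two distinct vertices $v,v'$, the marked neighborhood $\Gamma_T(\{v,v'\})$ is within total variation $C^T/n$ of two disjoint, independent copies of the depth-$T$ random tree.
\end{lemma}

\begin{proof}
The edges found by breadth-first search from one vertex are dominated by a branching process with offspring law $\operatorname{Binomial}(n,\sup\kappa/n)$. Its population up to depth $T$ has second moment at most $C^T$. Cauchy--Schwarz over the roots gives the first claim. The same moment bound holds for the random tree.

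Fix a pair of rooted trees of depth at most $T$, with $k$ vertices in total and $a$ automorphisms fixing the roots. Let $I$ be its set of vertices of depth less than $T$. For the two random trees, this shape with marks $(x_u)$ has density
\begin{align}
\label{treedensity}
a^{-1}e^{-D}\prod_{\text{edges }uw}\kappa(x_u,x_w),\qquad D=\sum_{u\in I}d(x_u),
\end{align}
with respect to $F^{k}$. In the graph, $e^{-D}$ is replaced by the product of $(n-2)\cdots(n-k+1)/n^{k-2}$ and the probability that no other edge touches $I$. If $Ck^2\le n$, that probability is at least
\begin{align*}
(1-Ck^2/n)(1-D/n)^{n}\ge(1-Ck^2/n)(1-D^2/n)e^{-D}.
\end{align*}
As $D\le Ck$, the density in the graph is always at least $1-Ck^2/n$ times \eqref{treedensity}. Averaging $Ck^2/n$ over the random trees gives the second claim.
\end{proof}

For $\Gamma=\Gamma_r$, define a probability measure on the marks by
\begin{align}
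\label{nu}
\nu(d\mathbf{x}\mid\mathbf{S},\Gamma)\propto\prod_{v=1}^nF(dx_v\mid S_v)\prod_{uv\in\Gamma}\kappa(x_u,x_v)\prod_{v\in I_r}e^{-d(x_v)}.
\end{align}
It is a product over the connected components of $\Gamma$.

\begin{lemma}
\label{prior}
For $0\le r\le T$ and $\Gamma=\Gamma_r$,
\begin{align*}
E\KL\big(P(\mathbf{X}\in\cdot\mid\mathbf{S},\Gamma)\,\|\,\nu(\cdot\mid\mathbf{S},\Gamma)\big)\le C(1+Eg^2/n).
\end{align*}
\end{lemma}

\begin{proof}
The true conditional law is proportional to $e^{\Phi}\nu$, where
\begin{align*}
\Phi=\sum_{\{u,v\}\notin\Gamma,\ \{u,v\}\cap I_r\neq\emptyset}\log\Big(1-\frac{\kappa(x_u,x_v)}n\Big)+\sum_{v\in I_r}d(x_v).
\end{align*}
Let $g_r=|V_r|+|\Gamma_r|\le g$. For $n\ge2\sup\kappa$, the first sum is $-\sum_{v\in I_r}\sum_{u=1}^n\kappa(x_u,x_v)/n+O(g_r^2/n)$. We assume this lower bound on $n$ here and in Lemma~\ref{factor}, since Theorem~\ref{main} is trivial for bounded $n$. By \eqref{kernel},
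\begin{align*}
|\Phi|\le C(g_r^2/n+g_r\Xi)\le C(g_r^2/n+n\Xi^2).
\end{align*}
By Jensen's inequality, the divergence is
\begin{align*}
E(\Phi\mid\mathbf{S},\Gamma)-\log E_\nu e^{\Phi}\le E(\Phi\mid\mathbf{S},\Gamma)-E_\nu\Phi.
\end{align*}
The first term has expectation at most $C(1+Eg^2/n)$. For the second, draw from $\nu$ and then redraw each mark in $V_r$ independently from $F(\cdot\mid S_v)$. This changes $\Xi$ by at most $Cg_r/n$. The new marks have conditional law $\prod_vF(\cdot\mid S_v)$, so they are i.i.d.\ from $F$ after averaging over $(\mathbf{S},\Gamma)$. Hence $EE_\nu|\Phi|\le C(1+Eg^2/n)$.
\end{proof}

\subsection{The Posterior after Adaptive Passes}

(i. Words and tables):\\
Fix $1\le t\le T$, write $\Gamma=\Gamma_{T-t}$, and let $W$ be the complement of $I_{T-t}$. The edges outside $\Gamma$ are exactly the edges within $W$. The \emph{word} of $v$ is $\sigma(v)=(\mathbf{L}^1_v,\ldots,\mathbf{L}^t_v)$. For $v\in W$, let $z_v(\ell,\tau)$ be the number of edges within $W$ that have color $\ell$ at $v$ and whose other endpoint has word $\tau$. Put $z_v=0$ for $v\notin W$, and define
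\begin{align*}
\bar z_v(\tau)=\sum_\ell z_v(\ell,\tau),\qquad N^{t}(\ell,\sigma,\tau)=\sum_{v:\,\sigma(v)=\sigma}z_v(\ell,\tau).
\end{align*}
Counting each edge from its two ends gives $N^t(\ell,\sigma,\tau)=N^t(-\ell,\tau,\sigma)$.

Let $\cE=\{\Score>\alpha_T\}$, and let $J$ consist of the hint, the indicator $I(\cE)$, and all the tables $N^1,\ldots,N^T$. Each table entry is at most $n^2$, so the entropy of $J$ satisfies
\begin{align}
\label{entropy}
H(J)\le Ch,\qquad h=K^{2T}\log n+b.
\end{align}
Define $\cH_t=(J,\mathbf{S},\Gamma_{T-t},\bar z)$ for $t\ge1$, where $\bar z$ is the array for this $t$, and define $\cH_0=(J,\mathbf{S},\Gamma_T)$. In pass $j\le t$, the number of neighbors of $v$ with label $k$ is
\begin{align}
\label{counts}
\#\{u:uv\in\Gamma,\ \mathbf{L}^j_u=k\}+\sum_{\tau:\,\tau_j=k}\bar z_v(\tau).
\end{align}
By induction on $j$, $\cH_t$ determines the first $t$ embeddings. It therefore determines $\mathbf{L}^1,\ldots,\mathbf{L}^{t+1}$ for $0\le t<T$, while $\cH_T$ determines all the label vectors and $\hat{\mathbf{Y}}$.

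\medskip
(ii. A surrogate experiment):\\
For $\ell>0$, let $N_\ell=\sum_{\sigma,\tau}N^t(\ell,\sigma,\tau)$, and let $p_\ell(\sigma,\tau)=N^t(\ell,\sigma,\tau)/N_\ell$ be the empirical law of the pair of words. Split it into two causal factors, as for channels with feedback \cite{massey}:
\begin{align*}
Q_\ell(\tau\|\sigma)=\prod_{j=1}^tp_\ell(\tau_j\mid\sigma_{\le j},\tau_{<j}),\qquad
Q_{-\ell}(\sigma\|\tau)=\prod_{j=1}^tp_\ell(\sigma_j\mid\sigma_{<j},\tau_{<j}).
\end{align*}
Undefined distributions are taken to be uniform. These factors are functions of $J$, and
\begin{align}
\label{split}
Q_\ell(\tau\|\sigma)\,Q_{-\ell}(\sigma\|\tau)=p_\ell(\sigma,\tau).
\end{align}

Given $(J,\mathbf{S},\Gamma)$, define a law $\tilde P$ of $(\mathbf{X},z)$ as follows. Draw $\mathbf{X}$ from \eqref{nu}. Give each $v\in W$ an independent $\operatorname{Poisson}(\lambda_\ell(X_v))$ number of stubs of each color $\ell$, and run the procedure with the hint contained in $J$. In pass $j$, each stub of color $\ell$ independently draws a letter from the $j$th factor of $Q_\ell$, given its earlier letters and the labels of its own vertex. This is possible because $\mathbf{L}^j$ is chosen before pass $j$. The procedure is handed the counts \eqref{counts}, where $z_v(\ell,\tau)$ now counts the stubs at $v$ with color $\ell$ and letters $\tau$.

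The words are the same function of $(J,\mathbf{S},\Gamma,\bar z)$ as in the real experiment. Multiplying the probabilities of the successive draws and summing over the orders of the stubs gives
\begin{align}
\label{surrogate}
\tilde P(z\mid\mathbf{X})=\prod_{v\in W}e^{-d(X_v)}\prod_{\ell,\tau}\frac{\big[\lambda_\ell(X_v)Q_\ell(\tau\|\sigma(v))\big]^{z_v(\ell,\tau)}}{z_v(\ell,\tau)!}.
\end{align}
Let $\tilde P_t$ be the conditional law of $\mathbf{X}$ given $\bar z$ under $\tilde P$, and let $\tilde P_0=\nu(\cdot\mid\mathbf{S},\Gamma_T)$. Fixing $\bar z$ fixes the words, so \eqref{nu} and \eqref{surrogate} give the following property.
\begin{itemize}
\item[($*$)] $\tilde P_t$ is a product over the components of $\Gamma_{T-t}$. The factor for a component depends only on $J$, $\mathbf{S}$, $\Gamma_{T-t}$, and the pairs $(\sigma(v),\bar z_v)$ for $v$ in that component.
\end{itemize}

\medskip
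(iii. Comparison with the real experiment):

\begin{lemma}
\label{factor}
For $0\le t\le T$,
\begin{align*}
E\KL\big(P(\mathbf{X}\in\cdot\mid\cH_t)\,\|\,\tilde P_t\big)\le C^T(h+m^2/n).
\end{align*}
\end{lemma}

\begin{proof}
Let $t\ge1$. By data processing and the chain rule, the left side is at most the expected divergence between the two laws of $(\mathbf{X},z)$ given $(J,\mathbf{S},\Gamma)$. Since $\mathbf{S}$ is a function of $\mathbf{X}$, that divergence equals
\begin{align}
\label{three}
E\KL\big(P(\mathbf{X}\in\cdot\mid\mathbf{S},\Gamma)\,\|\,\nu\big)
+E\log\frac{P(z,J\mid\mathbf{X},\Gamma)}{\tilde P(z\mid\mathbf{X})}+H(J\mid\mathbf{S},\Gamma).
\end{align}
Lemmas~\ref{local} and~\ref{prior} bound the first term, and \eqref{entropy} bounds the last. For $t=0$ the same identity holds with middle term $E\log P(J\mid\mathbf{X},\Gamma)\le0$, which settles that case.

To bound the middle term for $t\ge1$, fix a possible value of $(\mathbf{X},\Gamma,z,J)$. It determines the words. So $P(z,J\mid\mathbf{X},\Gamma)$ is at most the probability that the colored graph on $W$ has counts $z$ with respect to these \emph{fixed} words.

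We count such graphs with a colored configuration model (compare \cite{bc}). Give $v$ exactly $z_v(\ell,\tau)$ stubs of type $(\ell,\sigma(v),\tau)$. For $\ell>0$, match the stubs of type $(\ell,\sigma,\tau)$ with those of type $(-\ell,\tau,\sigma)$. Each simple colored graph with these counts arises from $\prod z_v(\ell,\tau)!$ matchings. The number of graphs is therefore at most
\begin{align*}
\prod_{\ell>0,\sigma,\tau}N^t(\ell,\sigma,\tau)!\Big/\prod_{v,\ell,\tau}z_v(\ell,\tau)!.
\end{align*}
Put $\Lambda_\ell=n\mu_\ell\mu_{-\ell}$, so that $f_\ell(x)f_{-\ell}(x')/n=\lambda_\ell(x)\lambda_{-\ell}(x')/\Lambda_\ell$. Using $1-x\le e^{-x}$ for the non-edges, each of these graphs has probability at most
\begin{align*}
\prod_{v,\ell,\tau}\lambda_\ell(X_v)^{z_v(\ell,\tau)}\prod_{\ell>0}\Lambda_\ell^{-N_\ell}
\exp\Big(-\sum_{\{u,v\}\subset W}\frac{\kappa(X_u,X_v)}n+\frac Cn\sum_{\ell>0}N_\ell\Big).
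\end{align*}
By \eqref{split} and the symmetry of the table, the $Q$ factors in \eqref{surrogate} multiply to $\prod_{\ell>0,\sigma,\tau}p_\ell(\sigma,\tau)^{N^t(\ell,\sigma,\tau)}$. Since $N!\le e\sqrt N(N/e)^N$ for $N\ge1$,
\begin{align*}
\prod_{\sigma,\tau}\frac{N^t(\ell,\sigma,\tau)!}{p_\ell(\sigma,\tau)^{N^t(\ell,\sigma,\tau)}}\le(en)^{K^{2t}}(N_\ell/e)^{N_\ell}.
\end{align*}
Combining these bounds, the factors $\lambda_\ell(X_v)$ and $z_v(\ell,\tau)!$ cancel, and
\begin{align}
\label{ratio}
\log\frac{P(z,J\mid\mathbf{X},\Gamma)}{\tilde P(z\mid\mathbf{X})}
\le{}&RK^{2t}\log(en)+\frac Cn\sum_{\ell>0}N_\ell+\sum_{\ell>0}\Big(N_\ell\log\frac{N_\ell}{\Lambda_\ell}-N_\ell+\Lambda_\ell\Big)\nonumber\\
&+\Big(\sum_{v\in W}d(X_v)-\sum_{\{u,v\}\subset W}\frac{\kappa(X_u,X_v)}n-\sum_{\ell>0}\Lambda_\ell\Big).
\end{align}
The right side no longer involves the procedure.

The first term is at most $Ch$, and the second has expectation at most $C$. The third is at most $\sum_{\ell>0}(N_\ell-\Lambda_\ell)^2/\Lambda_\ell$. The number of edges with colors $\pm\ell$ in the whole graph has mean $(n-1)\mu_\ell\mu_{-\ell}$. Its variance is at most $Cn$, because disjoint pairs are independent and distinct overlapping pairs have covariance $O(n^{-2})$. It differs from $N_\ell$ by at most $g$. So the third term has expectation at most $C(1+Eg^2/n)$.

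For the fourth term, let $\hat\mu_\ell=n^{-1}\sum_{v\in W}f_\ell(X_v)$, so that $|\hat\mu_\ell-\mu_\ell|\le\Xi+Cg/n$. By \eqref{kernel}, this term equals
\begin{align*}
-n\sum_{\ell>0}(\hat\mu_\ell-\mu_\ell)(\hat\mu_{-\ell}-\mu_{-\ell})+\frac1{2n}\sum_{v\in W}\kappa(X_v,X_v)\le C(1+n\Xi^2+g^2/n).
\end{align*}
Thus \eqref{ratio} has expectation at most $C(h+Eg^2/n)$. Lemma~\ref{local} and \eqref{three} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
We may assume $h\le n$, since otherwise the bound is trivial. Take $m=\lceil\sqrt{nh}\,\rceil$, so that $2\le m\le n$.

\medskip
(i. The posterior at a typical root):\\
Let $P_{t,v}$ be the law of $Y_v$ given $\cH_t$, and let $\tilde P_{t,v}$ be its law under $\tilde P_t$. Call a root \emph{isolated} if its component in $\Gamma_{T-t}$ contains no other root. This event is determined by $\cH_t$. By Lemma~\ref{local} and a union bound, it fails with probability at most $C^Tm/n$.

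The divergence from a product measure is at least the sum of the divergences of the marginals. So ($*$) and Lemma~\ref{factor} give
\begin{align*}
E\sum_{v\text{ isolated}}\KL(P_{t,v}\|\tilde P_{t,v})\le C^T(h+m^2/n).
\end{align*}
By the inequalities of Pinsker and Jensen,
\begin{align}
\label{eps}
\epsilon_t:=\frac1m\sum_{v\in U}E\TV(P_{t,v},\tilde P_{t,v})\le\sqrt{C^T\Big(\frac hm+\frac mn\Big)}+\frac{C^Tm}n\le C^T\Big(\frac hn\Big)^{1/4}.
\end{align}

\medskip
(ii. Exchanging one pass for one unit of radius):\\
Define
\begin{align*}
G_t=\frac1m\sum_{v\in U}E\Big[I(\cE)\max_yE\big(\phi(y,Y_v)\mid\cH_t\big)\Big].
\end{align*}
Let $t\ge1$ and $v\in U$. We claim that $\tilde P_{t,v}$ is determined by $\cH_{t-1}$. Indeed, $\cH_{t-1}$ determines $J$, $\mathbf{S}$, $\Gamma_{T-t}$, and the length-$t$ words of all vertices. It also contains $\Gamma_{T-t+1}$, which lists every edge touching $V_{T-t}$. Hence it determines $\bar z_u$ for each $u\in V_{T-t}$. The component of $v$ lies in $V_{T-t}$, so the claim follows from ($*$).

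Let $y_v$ be the smallest maximizer of the mean of $\phi(y,Y_v)$ under $\tilde P_{t,v}$. Both $y_v$ and $I(\cE)$ are determined by $\cH_t$, and both are determined by $\cH_{t-1}$. Under $P_{t,v}$, the choice $y_v$ is within $2\TV(P_{t,v},\tilde P_{t,v})$ of optimal. Therefore
\begin{align}
\label{step}
G_t\le\frac1m\sum_{v\in U}E\big[I(\cE)\phi(y_v,Y_v)\big]+2\epsilon_t\le G_{t-1}+2\epsilon_t.
\end{align}

\medskip
(iii. No pass):\\
If $\Gamma_T(\{v\})$ is a tree, let $\beta_v$ be $\max_yE(\phi(y,Y_{\mathrm{root}})\mid\mathcal{O}_T)$ evaluated at this tree with its observed labels. Otherwise let $\beta_v=0$. If $v$ is isolated in $\Gamma_T$ and its component is a tree, then \eqref{treedensity} and \eqref{nu} show that $\tilde P_{0,v}$ is the posterior of the root in the random tree. Writing $\bar\beta=m^{-1}\sum_{v\in U}\beta_v$, we obtain
\begin{align*}
G_0\le E[I(\cE)\bar\beta]+\epsilon_0+C^Tm/n.
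\end{align*}
Lemma~\ref{local} gives $E(\beta_v-\alpha_T)(\beta_{v'}-\alpha_T)\le C^T/n$ for $v\ne v'$, so $E(\bar\beta-\alpha_T)^2\le1/m+C^T/n$. It follows that
\begin{align}
\label{base}
G_0\le P(\cE)\alpha_T+C^T(h/n)^{1/4}.
\end{align}

\medskip
(iv. Conclusion):\\
The output is determined by $\cH_T$. By \eqref{eps}, \eqref{step}, and \eqref{base}, with the factor $2T+1$ absorbed into $C^T$,
\begin{align*}
\frac1m\sum_{v\in U}E\big[I(\cE)\phi(\hat Y_v,Y_v)\big]\le G_T\le P(\cE)\alpha_T+C^T(h/n)^{1/4}.
\end{align*}
This holds for every $U$ of size $m$, and $\cE$ does not depend on $U$. Averaging over $U$ gives
\begin{align*}
E(\Score-\alpha_T)_+=E\big[I(\cE)(\Score-\alpha_T)\big]\le C^T(h/n)^{1/4}.
\end{align*}
Replacing $C$ by $C^4$ gives the stated form.
\end{proof}

\subsection{Proof of Theorem~\ref{attain}}

\begin{proof}
We use the classical construction of the universal cover by repeated refinement \cite{angluin}. Let $\cT_t(v)$ be the isomorphism type of the tree of non-backtracking walks of length at most $t$ from $v$, marked by the observed labels.

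For a neighbor $u$ of $v$, the branch of $\cT_t(v)$ through $u$ is $\cT_{t-1}(u)$ with its branch through $v$ removed. By induction on $t$, this branch is a function of $\cT_{t-1}(u)$ and $\cT_{t-1}(v)$. So $\cT_t(v)$ is determined by $\cT_{t-1}(v)$ and the multiset of types $\cT_{t-1}(u)$ of its neighbors.

Fix $t_0$ and $k_0$. In pass $t\le t_0$, label $v$ by $\cT_{t-1}(v)$ if this tree has at most $k_0$ vertices, and by an overflow symbol otherwise. If $v$ or one of its neighbors overflows, then $\cT_t(v)$ also has more than $k_0$ vertices. Otherwise $\cT_t(v)$ can be computed from the pass. The labels are thus available when needed, and their number $K_0$ depends only on $k_0$ and $q$. After $t$ passes, apply the Bayes rule of the random tree to $\cT_t(v)$. By Lemma~\ref{local}, the expected score is at least
\begin{align*}
\alpha_t-P(\mathcal{O}_{t_0}\text{ has more than }k_0\text{ vertices})-o(1).
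\end{align*}

If $KT\to\infty$, then for all large $n$ either $K\ge K_0$ or $T\ge t_0K_0$. In the second case, simulate each pass by $K_0$ passes with two labels. In both cases we can take $t=\min(T,t_0)$, and $\alpha_t\ge\alpha_T-(\alpha_\infty-\alpha_{t_0})$. Letting $k_0\to\infty$ and then $t_0\to\infty$ proves the lower bound. The equality follows from Theorem~\ref{main}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{onepass} and~\ref{nolabel}}

\begin{proof}[Proof of Corollary~\ref{onepass}]
The observed label of a vertex and the numbers of its neighbors with each observed label $0,\ldots,q$ are exactly its depth-one observed tree. By Lemma~\ref{local}, the Bayes rule for $\mathcal{O}_1$ has expected score $\alpha_1+o(1)$. Theorem~\ref{main} with $T=1$ gives optimality. If $d(x)=d$ is constant, the number of unlabeled children is $\operatorname{Poisson}((1-\delta)d)$, independent of the root's mark and of the other counts. So it does not affect the posterior.
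\end{proof}

\begin{proof}[Proof of Corollary~\ref{nolabel}]
Every vertex of the tree has $\operatorname{Poisson}(d)$ children whatever its mark, so $\mathcal{O}_T$ is independent of $Y_{\mathrm{root}}$. Let $\pi_l=P(Y=l)$. For the two scores
\begin{align*}
\phi(y,y')=\tfrac12\pm\tfrac12I(y=k)\big(I(y'=l)-\pi_l\big),
\end{align*}
we have $\alpha_T=1/2$. Let $p_{kl}$ be the fraction of vertices with $\hat Y_i=k$ and $Y_i=l$, and let $p_k=\sum_lp_{kl}$. Theorem~\ref{main} gives $p_{kl}-p_k\pi_l\to0$ in probability.

Put $a=\sum_kp_k^2$ and $a'=\sum_l\pi_l^2\in(0,1)$. Up to $o_P(1)$ terms, the ARI has numerator $\sum_{k,l}p_{kl}^2-aa'$ and denominator $(a+a')/2-aa'$. The numerator tends to zero in probability, and the denominator is at least $\min(a',1-a')/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}

\begin{proof}
(i. Reconstruction):\\
Fix an integer $H$, suppose that $(K/(2H^2))^{2T}\ge n$, and put $K'=\lfloor K/H\rfloor$. Then $K'\ge K/(2H)$, so $(K')^{2T}\ge Hn$. Give each vertex an independent uniform tag in $\{1,\ldots,H\}$ and an independent uniform name in $\{1,\ldots,K'\}^T$. Its label in pass $t$ is its tag together with the $t$th letter of its name. If $v$ has exactly one neighbor with a given tag, the passes spell out that neighbor's name, and we say that $v$ reads this name. Declare $\{u,v\}$ an edge if each of the two reads the name of the other.

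An edge is missed only if one endpoint shares its tag with another neighbor of the other endpoint. Given the graph, the expected number of missed edges is at most $\sum_v\deg(v)^2/H$. A non-edge $\{u,v\}$ is declared only if some neighbor $u'$ of $v$ has the name of $u$, and some neighbor $v'$ of $u$ has the name of $v$. Here $u\notin\{u',v,v'\}$ and $v\ne v'$, so the two coincidences have joint probability $(K')^{-2T}$. The expected number of errors is therefore at most
\begin{align*}
\frac1HE\sum_v\deg(v)^2+(K')^{-2T}E\Big(\sum_v\deg(v)\Big)^2\le\frac{Cn}H.
\end{align*}
Taking $H\ge C/\eta$ proves (i).

\medskip
(ii. The example, with few passes):\\
Take $q\ge16$ equally likely classes, and set
\begin{align*}
\gamma=q^{-1/4},\qquad d=\frac1{32\gamma^2},\qquad\delta=\frac1{2q},\qquad\mathbf{B}(k,l)=d(1-\gamma)+d\gamma q\,I(k=l).
\end{align*}
We bound $\alpha_\infty$ by an elementary form of robust non-reconstruction \cite{jm}. Let $P_k$ be the law of $\mathcal{O}_t$ given root class $k$, let $\bar P$ be the average of these laws, and let $x_t=\chi^2(P_k\|\bar P)$. By symmetry, $x_t$ does not depend on $k$. We have $x_0=\delta(q-1)\le1$. Suppose that $x_t\le1$.

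Given root class $k$, the depth-$t$ subtrees at the children form a Poisson process with intensity $d\,c_k$, where $c_k=(1-\gamma)\bar P+\gamma P_k$. Call its law $\Pi_k$. Since $c_l\ge\bar P/2$,
\begin{align*}
\chi^2(c_k\|c_l)\le2\gamma^2\sum\frac{(P_k-P_l)^2}{\bar P}\le8\gamma^2x_t,\qquad
\chi^2(\Pi_k\|\Pi_l)=e^{d\chi^2(c_k\|c_l)}-1\le e^{1/4}-1\le\tfrac12.
\end{align*}
By convexity, $\chi^2(\Pi_k\|\bar\Pi)\le1/2$ for the average $\bar\Pi$. Separating the cases where the root label is known and unknown gives
\begin{align*}
x_{t+1}=\delta(q-1)+(1-\delta)\chi^2(\Pi_k\|\bar\Pi)\le1.
\end{align*}
Thus $x_t\le1$ for all $t$. By Cauchy--Schwarz, with the unindexed sums running over observed trees,
\begin{align*}
\alpha_t=\frac1q\sum\max_kP_k\le\frac1q\Big(\sum_k\sum\frac{P_k^2}{\bar P}\Big)^{1/2}=\sqrt{\frac{1+x_t}q}\le\sqrt{\frac2q}.
\end{align*}
For $q\ge2/\epsilon^2$, Theorem~\ref{main} gives the first claim of (ii).

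\medskip
(iii. The example, with many passes):\\
Let $D=d\gamma=q^{1/4}/32$, and take $q$ so large that $D\ge\log q$. By (i), we can estimate the graph with $\Delta$ errors, where $E\Delta\le n$, without using the known labels. Call a partition into $q$ parts balanced if each part has at most $n/q+n^{2/3}$ vertices. The true partition is balanced with probability tending to one, and we work on this event. The procedure selects a balanced partition with the largest number of estimated edges inside its parts.

For a balanced partition, let $n_{jk}$ be the number of class-$k$ vertices in part $j$, and put $\rho=q\sum_{j,k}n_{jk}^2/n^2\le1+o(1)$. Given the classes, the number of true edges inside the parts is a sum of independent Bernoulli variables. For large $n$, its mean is within $n$ of $nD\rho/2$, because the term $d(1-\gamma)$ contributes at most $d(n/q+n^{2/3})/2$.

By Bernstein's inequality and a union bound over at most $q^n$ partitions, all these sums are within $C_0n\sqrt{D\log q}$ of their means with probability tending to one. Here $C_0$ is an absolute constant. The true partition has $\rho\ge1$, so the selected partition satisfies
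\begin{align*}
\frac{nD}2(1-\rho)\le2C_0n\sqrt{D\log q}+2n+2\Delta.
\end{align*}

Finally, assign to each part its most frequent known label. The partition is independent of which labels are known, so part $j$ contains $\delta n_{jk}+o_P(n)$ known labels of class $k$. The accuracy is therefore
\begin{align*}
\frac1n\sum_j\max_kn_{jk}-o_P(1)\ge\frac{\sum_{j,k}n_{jk}^2}{n(n/q+n^{2/3})}-o_P(1)=\rho-o_P(1).
\end{align*}
Its expectation is at least $1-4C_0\sqrt{(\log q)/D}-8/D-o(1)$. This exceeds $1-\epsilon$ for large $n$ once $q$ is large enough.
\end{proof}

\end{document}
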